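# Consensus of switched multi-agent systems on digraphs: a cube-root law for the sampling period

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $n$ agents that switch between continuous-time and discrete-time linear consensus protocols and among finitely many weighted digraphs, each with a directed spanning tree. On one fixed digraph, every sampling period below $h^*=\min 2\operatorname{Re}\lambda/|\lambda|^2$ gives consensus, where $\lambda$ ranges over the nonzero Laplacian eigenvalues. We ask by what factor this bound must be reduced when the digraph also switches, and prove that the worst-case factor has order exactly $n^{-1/3}$. The factor $(32n)^{-1/3}$ always suffices. Above a constant multiple of it, alternation between one digraph and one connected undirected graph can diverge. As a by-product, the least possible spread of the spectrum of an $n\times n$ nonnegative matrix with spectral radius one and a zero diagonal entry has order $n^{-1/3}$.

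## 1 Introduction

In a consensus problem, agents use information from their neighbours to agree on a common value. Convergence under changing topologies was established by Jadbabaie et al. [1], Olfati-Saber and Murray [2], and Ren and Beard [3]. Cao et al. [4] gave a graphical treatment of sequences of rooted digraphs. In discrete time, such results rely on stochastic update matrices. For a Laplacian protocol this leads to the condition $h\Delta<1$, where $h$ is the sampling period and $\Delta$ is the largest weighted in-degree. The same condition is used for hybrid multi-agent systems in [5].

Zheng, Ma and Wang [6] considered agents that switch between a continuous-time (CT) and a discrete-time (DT) subsystem. Their conditions involve the Laplacian eigenvalues and do not require stochastic updates. For a fixed digraph with a spanning tree, they proved consensus under arbitrary switching whenever $h<h^*$. For switching connected undirected graphs, they showed that it suffices to take the smallest of the individual bounds $h^*$.

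The remaining case is that of topologies which are both directed and switching. Here the smallest individual bound is not enough (Example 1). It is natural to ask whether a fixed fraction of it is enough and, if not, how the fraction depends on the number of agents.

The answer depends on how far a diagonal entry of a Laplacian can exceed its spectral radius $\varrho$. For undirected graphs $\Delta\le\varrho$, while for digraphs the second spectral moment gives $\Delta\le\sqrt n\,\varrho$. The closest work that we know is by Drnovšek [7], who studied nonnegative matrices with spectral radius one and a zero diagonal entry. Using trace inequalities, he bounded the spread of the spectrum from below by a quantity of order $n^{-1/2}$. He also obtained the sharp bound $n/(2n-2)$ for matrices with only two distinct eigenvalues. Ellard and Šmigoc [8] showed that the first two moments determine the possible diagonals of a nonnegative matrix whose non-Perron eigenvalues have nonpositive real parts. Mehta and Schulman [9] found a polynomial loss in a different comparison, between spectral gap and edge expansion. We know of no earlier example in which $\Delta/\varrho$ is unbounded.

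We determine the exponent. First, an inequality for the third and fourth moments gives $\Delta\le(4n)^{1/3}\varrho$. Hence the factor $(32n)^{-1/3}$ guarantees consensus for every finite family of digraphs with spanning trees. Second, we construct weighted digraphs whose nonzero Laplacian eigenvalues all lie in $[1,2]$ and for which $\Delta$ has order $n^{1/3}$. Third, we use these digraphs to show that the factor is optimal up to an absolute constant. The same results give the sharp order in Drnovšek's problem.

Section 2 describes the model, Section 3 contains the results and proofs, Section 4 gives two small examples, and Section 5 concludes.

Throughout, $n\ge2$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector and $I$ for the identity matrix. Inequalities between vectors are entrywise, and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

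## 2 Preliminaries

### 2.1 Graph theory

A weighted digraph $\mathscr G$ on $n$ vertices is given by a nonnegative matrix $\mathscr A=[a_{ij}]$ with zero diagonal, where $a_{ij}>0$ means that $i$ receives information from $j$. It is undirected if $\mathscr A$ is symmetric. It has a directed spanning tree if information can travel from some vertex, called a root, to every other vertex. Put
$$d_i=\sum_j a_{ij},\qquad \Delta=\max_i d_i,\qquad \mathscr D=\operatorname{diag}(d_i),\qquad \mathscr L=\mathscr D-\mathscr A,$$
and let $\varrho$ be the spectral radius of the Laplacian $\mathscr L$.

If $\mathscr G$ has a directed spanning tree, then $0$ is a simple eigenvalue of $\mathscr L$ and all other eigenvalues have positive real parts [3]. In this case define
$$h^*(\mathscr L)=\min_{\lambda\ne0}\frac{2\operatorname{Re}\lambda}{|\lambda|^2},$$
where $\lambda$ runs over the eigenvalues of $\mathscr L$. Note that $h^*\le2/\varrho$, with equality when the spectrum is real.

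### 2.2 System model

Let $\{\mathscr G_s\}$ be a finite family of digraphs on the same $n$ vertices. The switched system of [6] consists of the subsystems
$$\dot x(t)=-\mathscr L_sx(t)\quad\text{(CT)},\qquad x(t+1)=(I-h\mathscr L_s)x(t)\quad\text{(DT)}. \tag{1}$$
A switching law is a sequence of stages of infinite total duration. Each stage selects an index $s$ and either runs the CT subsystem for a positive time or performs one DT step. The system *reaches consensus under arbitrary switching* if, for every switching law and initial state, all the $x_i(t)$ converge to a common limit.

**Definition 1.** Let $\kappa_n$ be the supremum of the numbers $\kappa$ with the following property. For every finite family of $n$-vertex digraphs with directed spanning trees, system (1) reaches consensus under arbitrary switching whenever $0<h<\kappa\min_s h^*(\mathscr L_s)$.

## 3 Main results

We begin with a sufficient condition. It rests on the following trace inequality.

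**Lemma 1.** *Every weighted digraph on $n$ vertices satisfies*
$$\sum_i d_i^4\le3\Delta\operatorname{tr}\mathscr L^3-\operatorname{tr}\mathscr L^4. \tag{2}$$
*Consequently, $\Delta\le(4n)^{1/3}\varrho$.*

**Proof.** By homogeneity, assume $\Delta=1$. Write $\mathscr A=\mathscr DT$, where $T=[t_{ij}]$ is nonnegative, with zero diagonal and row sums at most one. Put $q_i=(T^3)_{ii}$. Then
$$(T^4)_{ii}=\sum_{l\ne i}(T^3)_{il}t_{li}\le1-q_i.$$
The AM–GM inequality, applied to the degrees along each closed walk of length four, gives
$$\operatorname{tr}\mathscr A^4\le\sum_i d_i^4(T^4)_{ii}\le\sum_i(1-q_i)d_i^4.$$

The right side of (2) minus its left side equals
$$\sum_i(3d_i^3-2d_i^4)-\operatorname{tr}\mathscr A^4-3\operatorname{tr}\mathscr A^3+4\operatorname{tr}(\mathscr D\mathscr A^3)+\sum_{i,j}a_{ij}a_{ji}(9d_i-4d_i^2-2d_id_j).$$
The last sum is nonnegative. Since $3d_i^3-2d_i^4\ge d_i^4$, the first two terms together are at least $\sum_iq_i(3d_i^3-2d_i^4)$. By cyclic symmetry, the whole expression is at least $\frac13\sum_{i,j,k}t_{ij}t_{jk}t_{ki}\Psi(d_i,d_j,d_k)$, where
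$$\Psi(x,y,z)=3(x^3+y^3+z^3-3xyz)-2(x^4+y^4+z^4)+4xyz(x+y+z).$$

Suppose $0\le y,z\le x\le1$ and put $u=\sqrt{yz}$. The first bracket is nonnegative, so multiplying it by $x$ does not increase it. Also, $x^4+y^4+z^4\le x(x^3+y^3+z^3)$. Thus
$$\Psi\ge x\big[x^3+y^3+z^3-5xyz+4yz(y+z)\big]\ge x\big[x^3-5xu^2+10u^3\big]\ge0,$$
where the last step is AM–GM for $x^3,5u^3,5u^3$. This proves (2).

The second assertion is clear if $\Delta\le\varrho$. Otherwise (2) gives $\Delta^4\le4n\Delta\varrho^3$. ∎

**Theorem 1.** *Suppose that each member of a finite family of $n$-vertex digraphs has a directed spanning tree. Then system (1) reaches consensus under arbitrary switching if*
$$0<h<(32n)^{-1/3}\min_s h^*(\mathscr L_s).$$

**Proof.** Lemma 1 and $h^*\le2/\varrho$ give $h\Delta_s<1$. Hence each $U_s=I-h\mathscr L_s$ is stochastic with positive diagonal. The rest of the argument is standard (compare [3,4]).

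In a product $U$ of $n^2$ such matrices, some vertex $v$ is a root for at least $n$ factors. When the factors are applied successively to $e_v$, the support never shrinks, and it grows at each of those $n$ factors until it is full. So $U$ has a positive column and strictly contracts $\operatorname{osc}$. Since the family is finite, there are $K>0$ and $q\in(0,1)$ such that
$$\operatorname{osc}(U_{s_k}\cdots U_{s_1}x)\le Kq^k\operatorname{osc}(x)$$
for all products.

Now expand each CT stage as $e^{-t\mathscr L_s}=e^{-t/h}\sum_k\frac{(t/h)^k}{k!}U_s^k$. After total CT time $t_c$ and $t_d$ DT steps, this gives
$$\operatorname{osc}(x(t))\le Kq^{t_d}e^{-(1-q)t_c/h}\operatorname{osc}(x(0))\longrightarrow0.$$
Finally, $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing, so the states have a common limit. ∎

Next we show that the exponent in Lemma 1 is attained. We take a directed chain, attach blocks of two or three vertices to it, and add nonnegative feedback into its first vertex. The feedback changes only one diagonal entry, but multiplies the characteristic polynomial by a rational function $F$. We first design $F$ to cancel all large eigenvalues, and then show that it can be realized with nonnegative weights.

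In Lemmas 2–4, $N$ is a sufficiently large absolute integer, and $m$ is an even integer that is sufficiently large in terms of $N$. The constants $c,C$ there depend on neither. Put
$$p=m^6/2,\qquad\delta=p^{-1/3},$$
and define
$$B(w)=(1-w^6/p)^{-1},\qquad E(w)=e^{-N^6}we^{-2\pi w}B(w)^p,\qquad G(w)=E(w)\cos\pi w.$$
Write $w=re^{i\theta}$. Let $Z$ be the set of zeros of $1+G$ in the wedge $\mathcal W=\{|\theta|\le\pi/4\}$.

**Lemma 2.** *The following statements hold in $\mathcal W$.*

*(i) If $|\theta|\ge\pi/12$ or $r\ge m$, then $|G|\le e^{-N^6}re^{-2r}$. If $r\le N$, then $|G|\le2e^{-N}$.*

*(ii) The set $Z$ has exactly $p$ points. At each of them, $N<r<m$, $|\theta|<\pi/12$, $\cos6\theta\ge3r^{-6}$ and $|G'|\ge1$.*

*(iii) $|1+G(w)|\ge\min\{1/2,\operatorname{dist}(w,Z)\}$.*

*(iv) For $t\ge1$, at most $Ct^6$ points of $Z$ have modulus at most $t$.*

*(v) For each integer $j$ with $N\le j<m$, the interval $(j+\frac14,j+\frac34)$ meets $Z$.*

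**Proof.** In $\mathcal W$ we have $|\cos\pi w|\le e^{\pi\operatorname{Re}w}$ and $\pi\operatorname{Re}w\ge2r$. Hence
$$|G|\le e^{-N^6}re^{-2r}|B|^p\le e^{-N^6-r}|B|^p. \tag{3}$$
Moreover,
$$|B|^{-2}=1-2\Phi/p,\qquad\Phi=r^6\big(\cos6\theta-(r/m)^6\big). \tag{4}$$
If $|\theta|\ge\pi/12$ or $r\ge m$, then $\Phi\le0$, so $|B|\le1$. If $r\le N$ and $m$ is large, then $|B|^p\le2e^{r^6}$, and $r^6-r\le N^6-N$. This proves (i).

By (i), the set $X=\{w\in\mathcal W:|1+G|\le1/2\}$ is a compact subset of $\{N<r<m,\ |\theta|<\pi/12\}$. On $X$, (3) gives $|B|^p\ge e^{N^6}$. Thus $1-2\Phi/p\le e^{-2N^6/p}\le1-N^6/p$, and so $r^6\cos6\theta\ge\Phi\ge3$.

Consider the discs $D_j=\{|w-j-\frac12|\le\frac14\}$ for $N\le j<m$. We claim that
$$|B|\ge1\quad\text{and}\quad|E|\ge r^6|B|\qquad\text{on }D_j. \tag{5}$$
On these discs $|\theta|\le1/(3r)$, so $\Phi\ge r^6(1-(r/m)^6)-2r^4$. If $r\le\sqrt m$, then $r\ge N+\frac14$ gives $\Phi-N^6\ge r^5/4-1-2r^4$. If $r>\sqrt m$, then $m\ge r+\frac14$ gives $\Phi\ge r^5/5-2r^4$. In both cases $\Phi\ge N^6+r^5/10$. By (4), $|B|\ge e^{\Phi/p}$ and $\Phi\le p/2$. Therefore
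$$|E|/|B|\ge\exp(r^5/10-2\pi r-1/2)\ge r^6,$$
which proves (5).

We have
$$G'=(6w^5B+1/w-2\pi)G-\pi E\sin\pi w.$$
At a point of $X$ outside the discs, $|\tan\pi w|\le C$, so $|G'|\ge\frac12(6N^5-C)\ge1$. At a point of $X$ in a disc, $|\sin\pi w|\ge1/\sqrt2$, so (5) gives
$$|G'|\ge2r^6|B|-\tfrac32(6r^5|B|+8)\ge1.$$
Thus $|G'|\ge1$ throughout $X$.

The only pole of $G$ in $\mathcal W$ is $2^{-1/6}m$. This number is irrational, so the cosine does not vanish there and the pole has order $p$. Since $|G|<1$ on the boundary of $\mathcal W\cap\{r\le m\}$, the argument principle gives $p$ zeros of $1+G$, all simple. This proves (ii).

For (iii), let $w\in X$ and lift the segment from $G(w)$ to $-1$ through local inverses of $G$, starting at $w$. The lift stays in the compact set $X$, has length at most $|1+G(w)|$, and ends in $Z$.

For $t\ge m/4$, (iv) follows from $p\le Ct^6$. For $1\le t<m/4$, the function $1+G$ is holomorphic and bounded by $e^{Ct^6}$ on $|w|\le2t$, and equals $1$ at the origin. Jensen's formula then gives (iv).

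Finally, $p$ is even, so $E$ is a continuous map from the positive axis to $(0,+\infty]$. By (5), $G(j+\frac14)$ and $G(j+\frac34)$ have opposite signs and moduli greater than one. The intermediate value theorem gives (v). ∎

We now pass to the variable $z=w^{-2}$, with $\operatorname{Re}z\ge0$. Put $r(z)=|z|^{-1/2}$ and $\widehat G(z)=G(z^{-1/2})$, with $\widehat G(0)=0$. Define
$$S=\{z:\operatorname{Re}z\ge\sqrt3\,|\operatorname{Im}z|\},\qquad W(z)=\prod_{u\in Z}\frac{z-\delta}{z-u^{-2}},\qquad H=(1+\widehat G)W.$$
If $u=re^{i\theta}\in Z$ and $\lambda=u^{-2}$, then Lemma 2(ii) gives
$$\operatorname{Re}\lambda-\sqrt3\,|\operatorname{Im}\lambda|=2r^{-2}\sin(\tfrac\pi6-2|\theta|)\ge\tfrac23r^{-2}\cos6\theta\ge r^{-8}. \tag{6}$$

**Lemma 3.** *The function $H$ is holomorphic in the open right half-plane and continuous on its closure. It satisfies $\frac12\le|H|\le2$ on $S$ and is positive on the positive axis.*

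**Proof.** The zeros and poles of $W$ cancel those of $1+\widehat G$. By Lemma 2(i), $H$ is therefore continuous and zero-free on the closed half-plane. At infinity, $H=1+O(|z|^{-1/2})$. In the closed left half-plane, $W$ is holomorphic and zero-free, with $W=1+O(|z|^{-1})$.

Choose the logarithms of $H$ and $W$ that vanish at infinity. On the imaginary axis their difference is the principal value of $\log(1+\widehat G)$. Cauchy's formula in the two half-planes gives
$$\log H(z)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\log(1+\widehat G(iy))}{z-iy}\,dy,\qquad\operatorname{Re}z>0.$$
For $z\in S$ we have $|z-iy|\ge|y|/2$. Substituting $|y|=r^{-2}$ and using Lemma 2(i), we obtain
$$|\log H(z)|\le Ce^{-N^6}\int_0^\infty e^{-2r}\,dr\le\log2.$$
Since $H$ is real on the positive axis, it is positive there. ∎

**Lemma 4.** *There is a real matrix $Q$ of order less than $5p$ whose off-diagonal entries are nonpositive, whose eigenvalues all lie in $(0,\delta]$, and which has a diagonal entry at least $(N+2)^{-2}$.*

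**Proof.** *Step 1: the rational function.* Let $j_*=(4p)^2$ and $\mathcal N=\{N,N+1,\dots,4p\}\cup\{j_*\}$. For $j\in\mathcal N$ with $j<m$, choose $u_j\in Z\cap(j+\frac14,j+\frac34)$. For the other $j\in\mathcal N$, put $u_j=j+\frac12$. By Lemma 2(iv) and the pigeonhole principle, we can choose:

- for $j\in\mathcal N$, a number $v_j\in[j-\frac18,j+\frac18]$ at distance at least $cj^{-6}$ from every $|u|$ with $u\in Z$;
- for $N\le j\le4p$, a number $\tau_j\in[0.9j,0.9j+\frac12]$ at distance at least $cj^{-6}$ from every such $|u|$ and from every $v_i$.

The $\tau_j$ are increasing. The numbers $\mu_j=v_j^{-2}$ and $\nu_j=u_j^{-2}$ interlace:
$$\mu_N>\nu_N>\mu_{N+1}>\nu_{N+1}>\cdots.$$
The gaps adjacent to $\mu_j$ are at least $cj^{-3}$. Write
$$F_0(z)=\prod_{j\in\mathcal N}\frac{z-\nu_j}{z-\mu_j}=1+\sum_{j\in\mathcal N}\frac{\alpha_j}{z-\mu_j},$$
so that
$$\alpha_j=(\mu_j-\nu_j)\prod_{i<j}\frac{\nu_i-\mu_j}{\mu_i-\mu_j}\prod_{i>j}\frac{\mu_j-\nu_i}{\mu_j-\mu_i}.$$
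The last product is at least one. If $j>N$ has predecessor $j^-$ in $\mathcal N$, interlacing and telescoping bound the first product below by $(\nu_{j^-}-\mu_j)/(\mu_N-\mu_j)$. Hence
$$\alpha_j\ge cj^{-6},\qquad\sum_j\alpha_j=\sum_j(\mu_j-\nu_j)\le1,\qquad|F_0(z)|\le1+\frac1{\min_j|z-\mu_j|}. \tag{7}$$

Let $\Lambda$ consist of the numbers $u^{-2}$, $u\in Z$, other than $\nu_N,\dots,\nu_{m-1}$. Define the real rational function
$$F=F_0W=\frac{F_0H}{1+\widehat G}=\frac{(z-\delta)^p\prod_{j\in\mathcal N,\,j\ge m}(z-\nu_j)}{\prod_{\lambda\in\Lambda}(z-\lambda)\prod_{j\in\mathcal N}(z-\mu_j)}. \tag{8}$$
In the last fraction, numerator and denominator have degree $5p-m+2$. All roots of the numerator lie in $(0,\delta]$, since $m^{-2}<\delta$. The roots $\zeta$ of the denominator are distinct. With $R(\zeta)=\operatorname{Res}_\zeta F$, we have
$$1-F(z)=\sum_\zeta\frac{R(\zeta)}{\zeta-z},\qquad|R(\zeta)|\le Cr(\zeta)^6. \tag{9}$$
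For $\zeta=\mu_j$, the bound follows from $R(\mu_j)=\alpha_jH(\mu_j)/(1+G(v_j))$ and Lemmas 2(iii) and 3. For $\zeta\in\Lambda$, the choice of the $v_j$ and (7) give $|F_0(\zeta)|\le Cr(\zeta)^9$, while Lemma 2(ii) gives $|\widehat G'(\zeta)|\ge r(\zeta)^3/2$.

*Step 2: the chain and the blocks.* List the points of $\Lambda$ with nonnegative imaginary part as $\lambda_1,\lambda_2,\dots$, with $r_k=r(\lambda_k)$ nondecreasing. Put
$$\ell_k=2\big(k+\lceil r_k^4\rceil\big),\qquad s_k=\mu_{\ell_k}.$$
The $\ell_k$ are distinct even integers. By Lemma 2(ii) and (iv),
$$2r_k^4\le\ell_k\le\min\{Cr_k^6,3p\}.$$
In particular, $s_k\le r_k^{-8}$, so (6) gives
$$\lambda_k-s_k\in S. \tag{10}$$

The chain will be indexed by $\Sigma=\mathcal N\setminus\{\ell_1,\ell_2,\dots\}$. This set contains $N$, $N+1$, $j_*$ and all odd members of $\mathcal N$. For each integer $j$, put
$$P_j(z)=\prod_{i\in\Sigma,\ i\le j}(1-z/\mu_i).$$
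Let $N\le j\le4p$, and let $z\in S$ satisfy $r(z)\ge0.9j$. Then
$$|P_j(z)|\le|P_{j-1}(z)|\le1, \tag{11}$$
and
$$|P_{j-1}(z)|\le e^{-cj}\qquad\text{if also }j\ge1.1N\text{ and }r(z)\le2j. \tag{12}$$
Indeed, for $i\le j$ the number $\xi=z/\mu_i$ lies in $S$ and has $|\xi|\le5/4$. Thus $|1-\xi|^2\le1-\sqrt3|\xi|+|\xi|^2\le1-0.4|\xi|$, which gives (11). Under the conditions of (12), each odd $i\in[j/1.1,j)$ belongs to $\Sigma$ and has $|\xi|\ge1/6$, which gives (12). We also have
$$P_{j-1}(x)\ge P_j(x)\ge1-x\sum_{i\le j}v_i^2\ge1-2j^3x\qquad(0<x\le\mu_j). \tag{13}$$

Let $J_k$ be the largest $j\in\Sigma$ with $j\le4p$ and $\tau_j<r_k$. It exists because $\tau_N<N<r_k$. Since $\Sigma$ contains the odd indices,
$$0.9J_k<r_k\le0.9J_k+3.$$
Hence $1.1N\le J_k<\ell_k-1$, and $P_{J_k}(s_k)\ge1/2$ by (13). Define
$$\gamma_k=R(\lambda_k)P_{J_k}(\lambda_k),\qquad\beta_k=\frac{2|\gamma_k|}{P_{J_k}(s_k)}.$$
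By (9), (11) and (12),
$$0\le\beta_k\le Ce^{-cr_k}\le C\exp(-c\ell_k^{1/6}). \tag{14}$$
Since $P_{\ell_k-1}(s_k)>0>P_{\ell_k+1}(s_k)$, we can choose $J_k'\in\{\ell_k-1,\ell_k+1\}\subset\Sigma$ so that
$$\eta_k=(R(s_k)-\beta_k)P_{J_k'}(s_k)\ge0.$$

*Step 3: expansion along the chain.* For $J\in\Sigma$, telescoping the quotients $P_j(\zeta)/P_j(z)$ gives
$$\frac1{\zeta-z}=\sum_{j\in\Sigma,\ j\le J}\frac{P_{j-1}(\zeta)}{\mu_jP_j(z)}+\frac{P_J(\zeta)}{P_J(z)(\zeta-z)}. \tag{15}$$
Split the sum in (9) into terms $a/(\zeta-z)$, and apply (15) to each term with the following index $J$.

| $\zeta$ | $a$ | $J$ |
|---|---|---|
| $\mu_j$, $j\in\Sigma$ | $R(\mu_j)$ | $j$ |
| $\lambda_k$, and $\bar\lambda_k$ if different | $R(\zeta)$ | $J_k$ |
| $s_k$ | $\beta_k$ | $J_k$ |
| $s_k$ | $R(s_k)-\beta_k$ | $J_k'$ |

The remainders from the first row vanish. We obtain
$$1-F(z)=\sum_{j\in\Sigma}\frac{g_j}{P_j(z)}+\sum_k\left[\frac1{P_{J_k}(z)}\left(\frac{2|\gamma_k|}{s_k-z}+\frac{\gamma_k}{\lambda_k-z}+\frac{\bar\gamma_k}{\bar\lambda_k-z}\right)+\frac{\eta_k}{P_{J_k'}(z)(s_k-z)}\right]. \tag{16}$$
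The conjugate term is omitted when $\lambda_k$ is real. The real numbers $g_j$ are given by
$$\mu_jg_j=\sum_{\text{terms with }J\ge j}aP_{j-1}(\zeta). \tag{17}$$

*Step 4: every $g_j$ is positive.* For $j=j_*$, the only term in (17) is $R(\mu_j)P_{j-1}(\mu_j)$. It is positive by (7) and Lemmas 2(i) and 3.

Now fix $j\in\Sigma$ with $j\le4p$. Let $\Gamma$ be the positively oriented boundary of $\{z\in S:|z|\le\tau_j^{-2}\}$, and put
$$I_j=\frac1{2\pi i}\oint_\Gamma FP_{j-1}\,dz=\sum_{r(\zeta)>\tau_j}R(\zeta)P_{j-1}(\zeta).$$
We compare this sum with (17).

- A point $\mu_i$ with $i\in\Sigma$ contributes equally to both sums if $i\ge j$, and contributes zero if $i<j$.
- A point of $\Lambda$ contributes equally, because $J_k\ge j$ is equivalent to $r_k>\tau_j$.
- If $\ell_k>j$, then $J_k'\ge j$ and $r(s_k)>\tau_j$. By (11), the two contributions of $s_k$ differ by at most $\beta_k$.
- If $\ell_k<j$, then $s_k$ contributes to (17) only if $\ell_k=j-1$, and to $I_j$ only if $r(s_k)>\tau_j$. In either case (12) applies, as $j>2N^4$. There are at most $j$ such points, so they contribute at most $Cj^7e^{-cj}$ in modulus.

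Since the $\ell_k$ are distinct, (14) now gives
$$|\mu_jg_j-I_j|\le C\exp(-cj^{1/6}). \tag{18}$$

By (8) and the residue theorem,
$$I_j=\sum_{v_i>\tau_j}\alpha_iH(\mu_i)P_{j-1}(\mu_i)-\frac1{2\pi i}\oint_\Gamma F_0H\frac{\widehat G}{1+\widehat G}P_{j-1}\,dz. \tag{19}$$
In the sum, the terms with $i\ge j$ are positive. One of them has $j^2\le i\le j^4$: take $i=j^2$ if $j^2\le4p$, and $i=j_*$ otherwise. By (7), (13) and Lemma 3, this term is at least $cj^{-24}$. A term with $i<j$ vanishes unless $i$ is some $\ell_k$. By (7) and (12), those terms total at most $2e^{-cj}$ in modulus.

It remains to bound the integral in (19). The contour has bounded length. On it, $|H|\le2$ and $|P_{j-1}|\le1$.

- On the straight sides, write $r=r(z)\ge0.9j$. Then $|F_0|\le1+2r^2$ by (7), and $|\widehat G|\le e^{-r}$ by Lemma 2(i).
- On the arc, $|F_0|\le Cj^9$ by the choice of $\tau_j$. If $j\ge1.1N$, then $|\widehat G/(1+\widehat G)|\le Cj^6$ by Lemma 2(iii), and $|P_{j-1}|\le e^{-cj}$ by (12). If $j<1.1N$, then $\tau_j\le N$, so $|\widehat G|\le2e^{-N}$.

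Thus the integral is at most $Ce^{-cj}$ in modulus. Together with (18), this gives
$$\mu_jg_j\ge cj^{-24}-C\exp(-cj^{1/6}).$$
The constants are absolute, so the right side is positive for all $j\ge N$ once $N$ is large enough.

*Step 5: the matrix.* Let $\omega=e^{2\pi i/3}$ and $f=(1,\omega,\omega^2)^T$, and let $\Pi$ be the cyclic permutation matrix with $\Pi f=\omega f$. The cone $S$ is generated by $1-\omega$ and $1-\bar\omega$. For nonreal $\lambda_k$, (10) therefore gives $a,a'\ge0$ with $\lambda_k-s_k=a(1-\omega)+a'(1-\bar\omega)$. Put
$$M_k=s_kI+a(I-\Pi)+a'(I-\Pi^2),\qquad b_k=2|\gamma_k|\mathbf 1+\gamma_kf+\bar\gamma_k\bar f.$$
For real $\lambda_k$, use instead $f=(1,-1)^T$ and
$$M_k=s_kI+\tfrac12(\lambda_k-s_k)ff^T,\qquad b_k=2|\gamma_k|\mathbf 1+\gamma_kf.$$
In both cases $b_k\ge0$, the off-diagonal entries of $M_k$ are nonpositive, $M_k\mathbf 1=s_k\mathbf 1$, and $M_kf=\lambda_kf$.

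Define a matrix $Q_0$ acting on vectors with scalar components $x_j$, $j\in\Sigma$, and block components $y_k$. The corresponding components of the image are
$$\mu_j(x_j-x_{j'})\qquad\text{and}\qquad M_ky_k-b_kx_{J_k}-\eta_k\mathbf 1x_{J_k'}.$$
Here $j'$ is the predecessor of $j$ in $\Sigma$, and $x_{j'}$ is omitted for $j=N$. The matrix $Q_0$ is block triangular with nonpositive off-diagonal entries. Its characteristic polynomial is the denominator in (8).

Let $b=\mu_Ne_N$. Let $g\ge0$ have component $g_j$ at $x_j$ and component $e_1$ at each block. The solution of $(Q_0-zI)(x,y)=b$ has $x_j=1/P_j(z)$, and the first entry of $y_k$ is the $k$th bracket in (16). Hence
$$g^T(Q_0-zI)^{-1}b=1-F(z).$$
The matrix $Q=Q_0-bg^T$ has nonpositive off-diagonal entries, and
$$\det(Q-zI)=\det(Q_0-zI)F(z).$$
Its characteristic polynomial is thus the numerator in (8). Only row $N$ was changed, so $Q$ retains the diagonal entry $\mu_{N+1}\ge(N+2)^{-2}$. ∎

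**Remark 1.** The ingredients of Steps 3 and 5 come from positive realization theory. Using a chain to reduce residues is due to Hadjicostis [10]. Realizing a conjugate pair of poles together with a dominant real pole is due to Benvenuti, Farina and Anderson [11], and the two devices are combined in [12]. Chains with unequal diagonal entries and one feedback row appear in [8]. Lemma 3 is a Wiener–Hopf factorization. What is specific here is the choice of $F$, and a realization whose order equals the degree in (8), so that no large eigenvalue survives the feedback.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $n\ge2$, some strongly connected weighted digraph on $n$ vertices has all its nonzero Laplacian eigenvalues in $[1,2]$ and satisfies $\Delta\ge c_0n^{1/3}$.*

**Proof.** Fix $N$ as above. For large $n$, take the largest even $m$ with $5p\le n$. Then $p\ge n/320$. Enlarge the matrix $Q$ of Lemma 4 to order $n-1$ by taking a direct sum with $\delta I$.

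This matrix is a nonsingular M-matrix, so its inverse is nonnegative [13, Chapter 6]. Hence $y=Q^{-1}\mathbf 1$ is positive. With $Y=\operatorname{diag}(y)$, the matrix $\widetilde Q=\delta^{-1}Y^{-1}QY$ has nonpositive off-diagonal entries, positive row sums, and eigenvalues in $(0,1]$. Therefore
$$\mathscr L=\begin{pmatrix}0&0\\-\widetilde Q\mathbf 1&\widetilde Q\end{pmatrix}+\Big(I-\frac1n\mathbf 1\mathbf 1^T\Big)$$
is the Laplacian of a digraph in which all off-diagonal weights are positive. The second summand acts as the identity on $\mathbb R^n/\mathbb R\mathbf 1$, so the nonzero eigenvalues of $\mathscr L$ lie in $(1,2]$. Also, $\Delta\ge p^{1/3}/(N+2)^2$.

For the finitely many remaining $n$, take $\mathscr L=I-\frac1n\mathbf 1\mathbf 1^T$ and decrease $c_0$ if necessary. ∎

We now return to the switched system and show that Theorem 1 has the optimal order.

**Theorem 3.** *Let $\mathscr L$ be the Laplacian of Theorem 2, and put $C_0=2/c_0$. For every $h>C_0n^{-1/3}h^*(\mathscr L)$, there are a time $t_0>0$ and a connected undirected graph with $h^*(\mathscr L')=h^*(\mathscr L)$ such that the following holds. If one DT step on $\mathscr L$ alternates with a CT stage of length $t_0$ on $\mathscr L'$, then $\operatorname{osc}(x(t))$ is unbounded for some initial state. Consequently,*
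$$(32n)^{-1/3}\le\kappa_n\le C_0n^{-1/3}\qquad(n\ge2).$$

**Proof.** Since $h^*(\mathscr L)\ge1$, we have $h\Delta>2$. Relabel the vertices so that $d_1=\Delta$.

Let $\mathscr L_\varepsilon$ be the undirected Laplacian with weight $1$ between any two of the vertices $2,\dots,n$, and weight $\varepsilon$ between vertex $1$ and each other vertex. As $t\to\infty$, $e^{-t\mathscr L_0}$ tends to the matrix $V$ that keeps $x_1$ and replaces the other entries by their mean. With $\bar a=\frac1{n-1}\sum_{i\ge2}a_{i1}$,
$$V(I-h\mathscr L)e_1=(1-h\Delta-h\bar a)e_1+h\bar a\mathbf 1.$$
So the map induced on $\mathbb R^n/\mathbb R\mathbf 1$ has an eigenvalue less than $-1$.

By continuity, for a large $t_0$ and then a small $\varepsilon>0$, the map induced by $e^{-t_0\mathscr L_\varepsilon}(I-h\mathscr L)$ has spectral radius greater than one. Since $\operatorname{osc}$ is a norm on the quotient, it is unbounded along some solution. Multiplying $\mathscr L_\varepsilon$ by a positive constant and dividing $t_0$ by the same constant leaves this map unchanged. We can therefore arrange $h^*(\mathscr L')=h^*(\mathscr L)$.

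This proves the upper bound on $\kappa_n$. The lower bound is Theorem 1. ∎

**Remark 2.** Both graphs in Theorem 3 have real Laplacian spectra, so restricting the family to real spectra does not remove the loss. The constant $C_0$ obtained from the proof is very large. Theorem 3 identifies the worst-case order, but gives no useful numerical bound for small networks.

The *spread* of a matrix is the largest distance between two of its eigenvalues. The following corollary improves the general lower bound in [7] and gives a matching upper bound.

**Corollary 1.** *Among nonnegative $n\times n$ matrices with spectral radius one and a zero diagonal entry, the infimum of the spread lies between $(4n)^{-1/3}$ and $C_0n^{-1/3}$. The upper bound holds even among irreducible stochastic matrices with real spectrum.*

**Proof.** For the upper bound, take $I-\mathscr L/\Delta$ with $\mathscr L$ from Theorem 2.

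For the lower bound, let $A$ be such a matrix, and let $A_\varepsilon$ be $A+\varepsilon\mathbf 1\mathbf 1^T$ divided by its Perron root. Then $I-A_\varepsilon$ is diagonally similar to a Laplacian whose largest diagonal entry tends to $1$ as $\varepsilon\downarrow0$. Lemma 1 and continuity give an eigenvalue $\lambda$ of $A$ with $|1-\lambda|\ge(4n)^{-1/3}$. Since $1$ is also an eigenvalue of $A$, the bound follows. ∎

## 4 Examples

The following examples can be checked by hand.

**Example 1.** Let $n=3$. Let $\mathscr G_a$ be the directed path with $a_{21}=a_{32}=1$. Let $\mathscr G_b$ be undirected, with $a_{13}=0.49$ and $a_{12}=a_{23}=0.02$. Their Laplacian spectra are $\{0,1,1\}$ and $\{0,0.06,1\}$, so both have $h^*=2$.

Take $h=1.8$, and alternate one DT step on $\mathscr G_a$ with two units of CT evolution on $\mathscr G_b$. In the coordinates $x_2-(x_1+x_3)/2$ and $x_3-x_1$, one period acts by
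$$\begin{pmatrix}e^{-0.12}&0\\0&e^{-2}\end{pmatrix}\begin{pmatrix}-1.7&-0.45\\1.8&0.1\end{pmatrix}.$$
This matrix has trace about $-1.494$ and determinant about $0.077$, and hence an eigenvalue near $-1.44$. Each graph alone gives consensus under arbitrary CT/DT switching by [6], but the alternation diverges. Thus $\kappa_3\le0.9$.

**Example 2.** The directed 4-cycle with unit weights has $\operatorname{tr}\mathscr L^3=4$ and $\operatorname{tr}\mathscr L^4=8$, so equality holds in (2). The directed 3-cycle has $\operatorname{tr}\mathscr L^3=0$ and $\operatorname{tr}\mathscr L^4=-9$. Hence the third moment alone cannot bound $\Delta$. The nonzero eigenvalues of the 3-cycle lie on the boundary of the sector $S$ used in Lemma 4.

## 5 Conclusions

For finite families of weighted digraphs with spanning trees, the eigenvalue bound on the sampling period must be reduced by a factor of order $n^{-1/3}$ in the worst case, and a reduction of this order always suffices. The reason is that the largest possible ratio of in-degree to Laplacian spectral radius has order $n^{1/3}$. We have not determined the best constants, or the corresponding orders for balanced or unweighted digraphs.
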